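# When Matrix Chains Collapse: Why Generic Rank-1 Convergence Needs No Positivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Many attribution methods obtain a saliency map by applying a long product of matrices to a vector that encodes the class. Sixt, Granz and Landgraf explain the class insensitivity of such methods by a theorem: products of non-negative matrices of bounded size with overlapping columns converge to rank one. We show that this theorem is false as stated, but that collapse to rank one holds generically, with none of its hypotheses.

Take arbitrary real matrices of arbitrary widths $k_t$, and multiply each neuron by an independent log-normal gain of strength $s$. The product has relative distance at least $\delta$ from rank one with probability at most $c\log(1/\delta)/(s\sqrt{\sum_t 1/k_t})$, where $c$ is an absolute constant. For $s\le1$ this is optimal in every parameter, and all chains of given widths $k_t\ge2$ collapse exactly when $\sum_t1/k_t=\infty$. Under a connectivity condition that ignores signs, we also obtain a limiting direction and an exponential rate.

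## 1 Introduction

Modified backpropagation (BP) methods explain a prediction by sending a relevance vector backwards through a network. For a fixed input, many of them are linear in this vector, so the saliency map is $Cv$ for a product $C$ of one matrix per layer. If $C$ has rank one, all classes receive the same map up to a scalar. Which matrix chains end up this way?

Theorem 1 of Sixt et al. (2020), in its revised arXiv form, gives the following answer. Suppose that

- the matrices are non-negative, with bounded sizes and bounded entries;
- all column norms are bounded below;
- in infinitely many of the matrices, any two columns have dot product at least $\epsilon>0$.

The theorem asserts that the normalized product converges to a rank-1 matrix. We call these three hypotheses the *overlap conditions*.

The overlap conditions are not sufficient: we give a $3\times3$ matrix that satisfies them and whose powers converge to rank two. The example relies on an exact tie between two branches of the chain. Our main result shows that every failure to collapse is fragile in this sense. We multiply each neuron by an independent positive gain, which may be arbitrarily close to one. This preserves the signs, the zeros and the rank of each factor. Yet it makes every chain of bounded width collapse, with no assumption on signs, norms, overlap or invertibility.

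The widths may also grow, and we determine how fast. Let $d(C_n)$ be the relative distance from rank one at depth $n$. For log-gains $\mathcal N(0,s^2)$ with $0<s\le1$, widths $k_t\ge2$ and $0<\delta\le1/2$, we prove
$$
\sup_{\text{all real chains}}\ \mathbb P\big(d(C_n)\ge\delta\big)\ \asymp\ \min\Bigg\{1,\ \frac{\log(1/\delta)}{s\sqrt{\sum_{t\le n}1/k_t}}\Bigg\},
$$
with absolute constants in both directions.

The closest earlier results for arbitrary signed chains are those of Atnip et al. (2023) and Bednarski et al. (2025). They treat bounded square matrices of one fixed size and add noise to all entries, which connects every neuron to every neuron of the next layer. Our perturbation creates no connections, and our bound is uniform over all sizes and norms. To our knowledge, no such bound was known.

## 2 Theoretical Analysis

**Notation.** Let $A_t\in\mathbb R^{k_t\times k_{t+1}}$, $t\ge0$, be deterministic matrices. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. The relative distance from rank one is
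$$
d(C)=\min_{\operatorname{rank}R\le1}\frac{\|C-R\|_F}{\|C\|_F}=\Big(1-\frac{\sigma_1(C)^2}{\|C\|_F^2}\Big)^{1/2},\qquad d(0)=0 .
$$

**Gains.** Neuron $i$ of layer $t\ge1$ has gain $e^{\xi_{t,i}}$, and the log-gains $\xi_{t,i}$ are independent. With $D_t=\operatorname{diag}(e^{\xi_{t,1}},\dots,e^{\xi_{t,k_t}})$, the chain is
$$
C_n=A_0D_1A_1D_2A_2\cdots D_nA_n .
$$
A log-gain is *regular* if it has an absolutely continuous density $p$ whose score $\psi=-p'(\xi)/p(\xi)$ has a finite fourth moment. For regular log-gains, put
$$
J_{t,i}=(\mathbb E\,\psi_{t,i}^4)^{1/2},\qquad \kappa_t=\sum_{i=1}^{k_t}J_{t,i},\qquad T_n=\sum_{t=1}^n\frac1{\kappa_t}.
$$
We call $T_n$ the *effective depth*. If $\xi_{t,i}\sim\mathcal N(0,s_t^2)$, then $T_n=3^{-1/2}\sum_{t\le n}s_t^2/k_t$. Every interval supports a regular law, obtained by shifting and rescaling the density proportional to $(1-u^2)^4$ on $[-1,1]$.

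### 2.1 Non-negative chains

**Proposition 1.** *Let $A_0=I$ and, for $t\ge1$, let*
$$
A_t=A=\begin{pmatrix}1/4&1&1\\0&1&0\\0&0&1\end{pmatrix}.
$$

*(a) The sequence $(A_t)_{t\ge1}$ satisfies the overlap conditions, but $A^n$ converges to a matrix of rank two.*

*(b) Let the log-gains be i.i.d., non-constant and at most $\frac12\log2$ in modulus. Then $(D_tA)_{t\ge1}$ satisfies the overlap conditions. Almost surely, $d(C_n)\ge1/12$ for infinitely many $n$. There is also a constant $c>0$ such that, for all $n\ge1$ and $0<\delta\le1/36$,*
$$
\mathbb P(d(C_n)\ge\delta)\ge c\min\{1,\ \log(1/\delta)/\sqrt n\}.
$$

For (a), the columns have norm at least $1/4$, distinct columns have dot product at least $1/4$, and
$$
A^n\to\begin{pmatrix}0&4/3&4/3\\0&1&0\\0&0&1\end{pmatrix}.
$$
Part (b) is proved in Appendix B.

The argument of Sixt et al. fails where it normalizes the columns of the partial product to unit length. This rescales the rows of the next factor, and the lower bound on the dot products is lost. In the example, the last two columns overlap only in a neuron whose weight in the product decays exponentially.

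### 2.2 Arbitrary chains

**Theorem 1.** *There is an absolute constant $c_1$ with the following property. For all $n\ge1$, all real matrices $A_0,\dots,A_n$ of compatible sizes, all independent regular log-gains and all $0<\delta\le1/2$,*
$$
\mathbb P\big(d(C_n)\ge\delta\big)\le c_1\,\frac{\log(1/\delta)}{\sqrt{T_n}} .
$$

Appendix A contains the proof. Geometrically, we project the saliency map to a plane and consider the line it spans. Raising the gain of one neuron turns this line towards a target line, which depends only on the factors to the left of that neuron. Now reveal the gains from left to right. As long as the output line is not known to precision about $\delta$, each layer must change its conditional distribution by a definite amount. A martingale estimate limits the total change that is possible at this precision.

### 2.3 Connected chains

Sixt et al. also assert a fixed limiting direction and an exponential speed. By Proposition 1(b), overlap does not give an exponential speed even with random gains. We recover both conclusions from a different condition, which allows any signs.

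Fix integers $K,N\ge1$ and a number $\epsilon>0$. The *window* at $t\ge1$ is the product $D_tA_tD_{t+1}\cdots A_{t+N-1}D_{t+N}$. Write $|A|$ for the entrywise absolute value. The window is *connected* if

- $k_t,\dots,k_{t+N}\le K$;
- the entries of $|A_t|,\dots,|A_{t+N-1}|$ are at most $1$;
- the entries of $|A_t|\cdots|A_{t+N-1}|$ are at least $\epsilon$.

**Theorem 2.** *Let the log-gains be i.i.d., regular and bounded, and suppose that no $C_n$ vanishes identically. Assume that the windows at $t_1,t_2,\dots$ are connected, where $t_{j+1}>t_j+N$. Put $m_n=\#\{j:t_j+N\le n\}$. Then there is a random unit vector $\bar c$ such that, with $\gamma_n=C_n^T\bar c/\|C_n\|$,*
$$
\mathbb E\,\Big\|\frac{C_n}{\|C_n\|}-\bar c\,\gamma_n^T\Big\|^{1/4}\le\Lambda e^{-\lambda m_n}.
$$
*The constants $\Lambda,\lambda>0$ depend only on $K,N,\epsilon$ and the law of the gains.*

The matrices between the windows are unrestricted. If $m_n/\log n\to\infty$, the bound is summable and the convergence is almost sure. The proof is in Appendix C.

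## 3 Results

This section shows that Theorem 1 is optimal and draws two consequences. The proofs are in Appendix B.

**Sharpness.** The bound is attained, up to a constant, already by non-negative matrices.

**Theorem 3.** *Fix widths $k_t\ge2$ and let $\xi_{t,i}\sim\mathcal N(0,s_t^2)$ with $0<s_t\le1$. There are non-negative matrices $A_t$ of these widths such that, for all $n\ge1$ and $0<\delta\le1/2$,*
$$
\mathbb P(d(C_n)\ge\delta)\ge c_2\min\{1,\ \log(1/\delta)/\sqrt{T_n}\},
$$
*where $c_2>0$ is absolute. Consequently, $d(C_n)\to0$ in probability for every real chain of these widths if and only if $\sum_t s_t^2/k_t=\infty$.*

For example, at a fixed noise level, linearly growing widths force collapse, while widths of order $t^{1+\eta}$ with $\eta>0$ do not. At bounded width, even the vanishing noise $s_t=t^{-1/2}$ forces collapse.

**Bounded width.** Here we can weaken regularity. The next statement includes gains that are uniform on an arbitrarily short interval around one.

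**Corollary 1.** *Let $k_t\le K$, and let the log-gains be i.i.d. with a density that is bounded away from zero on some interval. For every real chain and $0<\delta\le1/2$,*
$$
\mathbb P(d(C_n)\ge\delta)\le c'\log(1/\delta)/\sqrt n,
$$
*where $c'$ depends only on $K$ and the law. For each $0<\beta<1/2$, almost surely $d(C_n)<\exp(-n^\beta)$ for all $n$ outside a set of density zero.*

By Proposition 1(b), the rate cannot be improved and the exceptional set cannot be taken finite, even under the overlap conditions.

**Cosine similarity.** Sixt et al. measure collapse by backpropagating two Gaussian vectors and computing their cosine similarity $s_{\cos}$. Theorem 1 controls this quantity up to sign.

**Corollary 2.** *In the setting of Theorem 1, suppose that $C_n$ does not vanish identically. Let $v_1,v_2$ be standard Gaussian vectors, independent of each other and of the gains. Then*
$$
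\mathbb P\big(|s_{\cos}(C_nv_1,C_nv_2)|<1-2\delta\big)\le2\sqrt\delta+c_1\log(1/\delta)/\sqrt{T_n}.
$$

## 4 Discussion

**The $z^+$-rule.** When this rule conserves relevance exactly, its matrices are column-stochastic. Two stochastic columns satisfy $\sum_i\min(a_i,b_i)\ge\langle a,b\rangle$. The classical Markov–Dobrushin contraction (Seneta, 1981) then shows that, under the overlap conditions, the columns of the product converge to a common vector. Proposition 1 therefore does not affect this application, or the experiments of Sixt et al.

**Negative relevance.** Sixt et al. suggest negative entries as a way to avoid collapse. They can help at finite depth. Theorem 1 shows that no choice of signs avoids collapse at large effective depth once the scales of the neurons fluctuate independently.

**Limitations.** Our theorems concern most choices of gains, and Proposition 1 shows that Theorem 1 cannot be extended to all choices. The matrices must not depend on the gains. We therefore perturb the backward pass at a fixed input, and do not cover a perturbed forward pass that changes the ReLU masks. The constant $c_1$ is large, so the bound gives no numerical prediction for VGG-16 or ResNet-50. We do not treat discrete gains or gaps between lower singular values.

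## 5 Related Work

**Non-negative products.** Birkhoff (1957), Hajnal (1976) and Friedland (2006) obtain rank-1 behavior from positivity of the factors or of blocks of factors. Cohn and Nerman (1990) characterize weak ergodicity through an associated Markov chain. Olivier and Thomas (2009) handle sparse factors under conditions on the supports and relative sizes of columns. These results need no randomness, but they rely on an invariant cone.

**Random and perturbed products.** For i.i.d. invertible factors, a gap between the top two exponents follows from strong irreducibility and contraction (Guivarc'h and Raugi, 1985). Goldsheid (2022) and Gorodetski and Kleptsyn (2022) prove exponential norm growth for non-stationary products under non-degeneracy assumptions. Our chains may be reducible, singular and rectangular.

Atnip et al. (2023) show that additive noise of size $\varepsilon$ separates all singular values of a bounded square chain exponentially fast. Bednarski et al. (2025) obtain the optimal order $\varepsilon^2n$ for the logarithmic gaps. Drogin (2026) gives bounds that are effective in the dimension, in the stationary setting. These conclusions are stronger than that of Theorem 1, and Theorem 3 shows that they fail for our weaker perturbation. The gluing step in Appendix C adapts an idea from Lemma 3.4 of Atnip et al.

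**Depth and width.** The sum of the reciprocal widths is known to govern norm fluctuations in products of matrices with i.i.d. entries (Hanin and Nica, 2020). Here it governs the worst case over all matrices.

**Anti-concentration.** For diagonal $2\times2$ chains, Theorem 1 is an inequality of Kolmogorov–Rogozin type (Rogozin, 1961). Tiep and Vu (2016) prove non-commutative analogues for the probability that a product equals a given matrix. Our comparison of a forced response with a bounded martingale is in the spirit of Aizenman and Wehr (1990). Holomorphic cutoffs like the one in step (2) of Appendix A are a standard device from Hardy space theory.

## 6 Conclusion

Non-negativity and overlap do not guarantee that a matrix chain converges to rank one. After a small random rescaling of the neurons, neither property is needed. The effective depth then determines the worst-case probability of avoiding collapse, up to absolute constants. Whether the same bound holds for discrete gains remains open.

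## A Proof of Theorem 1

**Conditions on the gains.** A regular density satisfies $\int|p'|=\mathbb E|\psi|<\infty$. Hence $p$ is bounded and tends to zero at infinity. Integration by parts gives
$$
\mathbb E[\psi\,\phi(\xi)]=\mathbb E[\phi'(\xi)] \tag{A.1}
$$
for every bounded $C^1$ function $\phi$ with $\int|\phi'|<\infty$. In particular, $\mathbb E\psi=0$.

**Setup.** Put $P=\mathbb P(d(C_n)\ge\delta)$. We may assume that $C_n$ is not identically zero as a function of the gains.

Let $g\in\mathbb C^{k_0}$ have independent standard Gaussian real and imaginary parts, and let $v\in\mathbb R^{k_{n+1}}$ be standard Gaussian. Take $g$, $v$ and the gains independent. Define
$$
x=g^TC_nv\in\mathbb C,\qquad \omega=x/\bar x .
$$
Since $x$ is a nonzero polynomial in variables with a joint density, $x\ne0$ almost surely. The point $\omega$ lies on the unit circle $\mathbb S$ and encodes the real line through $x$.

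For $0\le t\le n$, let $\mathcal F_t$ be generated by $g$ and the gains of layers $1,\dots,t$. Write $\mathbb E_t$ for conditional expectation given $\mathcal F_t$, and $\mu_t$ for the conditional law of $\omega$. The symbol $d\zeta$ denotes the uniform probability measure on $\mathbb S$. From $|1-e^{i\alpha}|\ge2|\alpha|/\pi$ for $|\alpha|\le\pi$, we get
$$
\int_{\mathbb S}|a-\zeta|^{-1/2}\,d\zeta\le\sqrt2\qquad(a\in\mathbb S). \tag{A.2}
$$

**Proof sketch.**

1. On an event of probability at least $P/48$, the law $\mu_n$ has density $O(1/\delta)$.
2. For each layer $t$ we construct a holomorphic cutoff $F$. It is small where $\mu_{t-1}$ is concentrated, and $\mathbb E\operatorname{Re}F(\omega)\ge P/384$.
3. Integration by parts expresses $\mathbb E_{t-1}F(\omega)$ through the scores of layer $t$.
4. We bound this expression by increments of martingales that are the same for all layers.
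5. We sum over the layers, and the increments telescope.

Step (4) uses the following estimate.

**Lemma 1.** *Let $Y>0$ be a bounded random variable. Put $Y_t=\mathbb E_tY$ and $\Delta_t=\mathbb E_{t-1}[Y_t^{3/2}]-Y_{t-1}^{3/2}$. For bounded, complex, $\mathcal F_{t-1}$-measurable coefficients $c_i$,*
$$
\Big|\mathbb E_{t-1}\Big[Y\sum_ic_i\psi_{t,i}\Big]\Big|^2\le7\,\Delta_t\,Y_{t-1}^{1/2}\sum_iJ_{t,i}|c_i|^2 .
$$

*Proof.* Let $Z=\sum_ic_i\psi_{t,i}$ and $M=\max(Y_t,Y_{t-1})$. The scores are independent and centered, and $\mathbb E\psi_{t,i}^2\le J_{t,i}$. Expanding the fourth power gives
$$
\mathbb E_{t-1}|Z|^4\le3\Big(\sum_iJ_{t,i}|c_i|^2\Big)^2 .
$$
Between $Y_{t-1}$ and $Y_t$, the second derivative of $u^{3/2}$ is at least $\frac34M^{-1/2}$. Taylor's formula yields
$$
\mathbb E_{t-1}\big[(Y_t-Y_{t-1})^2M^{-1/2}\big]\le\tfrac83\Delta_t .
$$
Since $Z$ is $\mathcal F_t$-measurable and $\mathbb E_{t-1}Z=0$, we have $\mathbb E_{t-1}[YZ]=\mathbb E_{t-1}[(Y_t-Y_{t-1})Z]$. Two applications of Cauchy–Schwarz give
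$$
|\mathbb E_{t-1}[YZ]|^2\le\tfrac83\Delta_t\,\mathbb E_{t-1}\big[|Z|^2M^{1/2}\big]\le\tfrac83\Delta_t\,(\mathbb E_{t-1}|Z|^4)^{1/2}(\mathbb E_{t-1}M)^{1/2}.
$$
Finally, $\mathbb E_{t-1}M\le2Y_{t-1}$ and $\frac83\sqrt6<7$. ∎

**Proof of Theorem 1.**

**(1) The output line is spread out.** Fix gains with $d(C_n)\ge\delta$. Rescale $C_n$ so that $\sum_j\sigma_j^2=1$, which does not change $\omega$. Given $g$, the vector $(\operatorname{Re}x,\operatorname{Im}x)$ is centered Gaussian with covariance
$$
Q=\sum_j\sigma_j^2\,g_jg_j^T .
$$
Here the $g_j\in\mathbb R^2$ are the coordinates of $g$ along the left singular vectors, so they are independent standard Gaussian vectors. In particular, $\mathbb E\operatorname{tr}Q=2$.

By the Cauchy–Binet formula, $\det Q=\sum_{j<l}\sigma_j^2\sigma_l^2\det(g_j,g_l)^2$. Each $\det(g_j,g_l)$ has second moment $2$ and fourth moment $24$. Therefore
$$
\mathbb E\det Q=1-\sum_j\sigma_j^4\ge1-\sigma_1^2\ge\delta^2,\qquad \mathbb E(\det Q)^2\le6\,(\mathbb E\det Q)^2,
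$$
where the second bound uses the triangle inequality in $L^2$.

The Paley–Zygmund inequality gives $\det Q\ge\delta^2/2$ with probability at least $1/24$. Markov's inequality gives $\operatorname{tr}Q>96$ with probability at most $1/48$.

At a unit vector $u$, the direction of $\mathcal N(0,Q)$ has density
$$
\frac1{\sqrt{\det Q}\;u^TQ^{-1}u}\le\frac{\operatorname{tr}Q}{\sqrt{\det Q}}
$$
with respect to the uniform probability measure. The same bound holds for $\omega=(x/|x|)^2$. Since $96\sqrt2<136$, there is an event $H\in\mathcal F_n$ with
$$
\mathbb P(H)\ge P/48,\qquad d\mu_n/d\zeta\le136/\delta\ \text{ on }H. \tag{A.3}
$$

**(2) A holomorphic cutoff.** Fix a layer $1\le t\le n$ and write $k=k_t$. Let $\ell_i\in\mathbb C$ be the entries of $g^TC_{t-1}$. Put $a_i=\ell_i/\bar\ell_i$, with $a_i=1$ if $\ell_i=0$. Define a measure of mass $2$ and a constant by
$$
\nu=\mu_{t-1}+\frac1k\sum_{i=1}^k\delta_{a_i},\qquad L=800/\delta,
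$$
where $\delta_{a_i}$ is a point mass. For $|w|\le1$, set
$$
U(w)=\int|1-w\bar\eta|^{-1/2}d\nu(\eta),\qquad V(w)=\int(1-w\bar\eta)^{-1/2}d\nu(\eta),\qquad F(w)=\frac L{L+V(w)},
$$
using the principal branch. At points with $U(w)=\infty$, set $F(w)=0$. In particular, $F(a_i)=0$. All these objects are $\mathcal F_{t-1}$-measurable.

The integrand of $V$ has argument in $[-\pi/4,\pi/4]$, so $U/\sqrt2\le\operatorname{Re}V\le|V|\le U$. Hence $F$ is holomorphic in the open disc, and
$$
|F|\le\min\{1,\ \sqrt2L/U\},\qquad\operatorname{Re}F\ge0,\qquad\operatorname{Re}F\ge\tfrac14\ \text{ where }U\le L. \tag{A.4}
$$

For $\zeta,\eta\in\mathbb S$ and $0<\rho<1$, we have $|\eta-\rho\zeta|\ge\frac12|\eta-\zeta|$. It follows that $F(\rho\zeta)\to F(\zeta)$ as $\rho\uparrow1$, at every $\zeta\in\mathbb S$. Indeed, use dominated convergence if $U(\zeta)<\infty$, and Fatou's lemma with (A.4) if $U(\zeta)=\infty$.

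By (A.2), $\int_{\mathbb S}U\,d\zeta\le2\sqrt2$. On $H$ we therefore have $\mathbb E_nU(\omega)\le2\sqrt2\cdot136/\delta\le L/2$. So on $H$, the event $U(\omega)\le L$ has conditional probability at least $1/2$. With (A.3) and (A.4), this gives
$$
\mathbb E\operatorname{Re}F(\omega)\ge P/384. \tag{A.5}
$$

**(3) Integration by parts.** Let $b=A_tD_{t+1}\cdots D_nA_nv\in\mathbb R^k$ and $y_i=\ell_ie^{\xi_{t,i}}b_i$. Then $x=\sum_iy_i$. Since $b_i$ is real, $y_i=a_i\bar y_i$. Write $\partial_i=\partial/\partial\xi_{t,i}$ and $q_i=\bar y_i/\bar x$. We obtain
$$
\partial_i\omega=\frac{y_i}{\bar x}-\frac{x\bar y_i}{\bar x^2}=q_i\,(a_i-\omega),\qquad\sum_iq_i=1. \tag{A.6}
$$

In the open disc, define $\Phi_i$ by
$$
\Phi_i(0)=0,\qquad\Phi_i'(w)=\frac{F(w)}{a_i-w}.
$$
Since $U(w)\ge k^{-1}|a_i-w|^{-1/2}$, (A.4) gives $|\Phi_i'(w)|\le\sqrt2Lk\,|a_i-w|^{-1/2}$.

Fix all variables except $\xi=\xi_{t,i}$, so that $x=x_0+e^\xi\ell_ib_i$. There are two cases.

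- If $x_0$ and $\ell_ib_i$ are linearly dependent over $\mathbb R$, then $\omega$ is constant wherever it is defined.
- Otherwise, $\omega$ is a smooth injective function of $\xi$ that avoids $a_i$. For every $\rho<1$,
$$
|\partial_i[\Phi_i(\rho\omega)]|\le2Lk\,|a_i-\omega|^{-1/2}\,|\partial_i\omega| .
$$
By injectivity and (A.2), the integral of the right side over $\xi\in\mathbb R$ is at most $2Lk\cdot2\pi\sqrt2$.

The density of $\xi$ is bounded, and the last bound is uniform in the other variables. So the derivatives have an integrable majorant that does not depend on $\rho$. By (A.1) and (A.6),
$$
\mathbb E_{t-1}[\psi_{t,i}\Phi_i(\rho\omega)]=\mathbb E_{t-1}\Big[\rho\,q_i\,F(\rho\omega)\,\frac{a_i-\omega}{a_i-\rho\omega}\Big].
$$
As $\rho\uparrow1$, the integrand on the right tends to $q_iF(\omega)$. This also holds when $\omega=a_i$, because $F(a_i)=0$. Dominated convergence and $\sum_iq_i=1$ yield
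$$
\mathbb E_{t-1}F(\omega)=\lim_{\rho\uparrow1}\sum_i\mathbb E_{t-1}[\psi_{t,i}\Phi_i(\rho\omega)]. \tag{A.7}
$$

**(4) A common family of martingales.** For $0<r<1$ and $\zeta\in\mathbb S$, consider the Poisson kernel
$$
Y^{r,\zeta}=\frac{1-r^2}{|1-r\zeta\bar\omega|^2}.
$$
It does not depend on the layer $t$. Define $Y_t^{r,\zeta}$ and $\Delta_t^{r,\zeta}\ge0$ as in Lemma 1, and put
$$
h=1-r,\qquad e_t(r)=\mathbb E\int_{\mathbb S}\Delta_t^{r,\zeta}\,d\zeta .
$$
We have $Y_n^{r,\zeta}\le2/h$ and $\int_{\mathbb S} Y_n^{r,\zeta}d\zeta=1$. Telescoping gives
$$
\sum_{t=1}^ne_t(r)\le\mathbb E\int_{\mathbb S}(Y_n^{r,\zeta})^{3/2}d\zeta\le(2/h)^{1/2}. \tag{A.8}
$$

Apply Poisson's formula to $w\mapsto w\Phi_i'(rw)$ at the point $r\omega$. This gives
$$
\frac d{dr}\Phi_i(r^2\omega)=2\int_{\mathbb S}\zeta\,\Phi_i'(r\zeta)\,Y^{r,\zeta}\,d\zeta .
$$
Integrate over $0<r<\sqrt\rho$ and insert the result in (A.7). For $\rho<1$ the kernels are bounded, so Fubini's theorem applies. We get
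$$
|\mathbb E_{t-1}F(\omega)|\le2\int_0^1\!\!\int_{\mathbb S}I(r,\zeta)\,d\zeta\,dr,\qquad I(r,\zeta)=\Big|\mathbb E_{t-1}\Big[Y^{r,\zeta}\sum_i\Phi_i'(r\zeta)\,\psi_{t,i}\Big]\Big|. \tag{A.9}
$$

We now use the cutoff. Since $1-r^2\le2h$ and $|1-r\zeta\bar\eta|\ge h$ for $\eta\in\mathbb S$,
$$
Y_{t-1}^{r,\zeta}=\int\frac{1-r^2}{|1-r\zeta\bar\eta|^2}\,d\mu_{t-1}(\eta)\le\min\{2/h,\ 2h^{-1/2}U(r\zeta)\}.
$$
Together with (A.4), this gives
$$
Y_{t-1}^{r,\zeta}\,|F(r\zeta)|\le3\theta(h)/h,\qquad\text{where }\theta(h)=\min\{1,L\sqrt h\}.
$$
Lemma 1 and the inequality $|F|^2\le|F|^{1/2}$ now imply
$$
I(r,\zeta)^2\le7\,\Delta_t^{r,\zeta}\,\Big(\frac{3\theta(h)}h\Big)^{1/2}\sum_i\frac{J_{t,i}}{|a_i-r\zeta|^2}.
$$
We have $\int_{\mathbb S}|a_i-r\zeta|^{-2}d\zeta=(1-r^2)^{-1}\le1/h$. Cauchy–Schwarz with respect to $\mathbb P\otimes d\zeta$ gives
$$
\mathbb E\int_{\mathbb S}I(r,\zeta)\,d\zeta\le\sqrt7\,\Big(\frac{3\theta(h)}h\Big)^{1/4}\Big(\frac{\kappa_t\,e_t(r)}h\Big)^{1/2}.
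$$
Combine this with (A.5) and (A.9), and use $2\sqrt7\cdot3^{1/4}<7$. For every layer $t$,
$$
\frac P{384}\le7\sqrt{\kappa_t}\int_0^1\theta(h)^{1/4}\,h^{-3/4}\sqrt{e_t(r)}\,dr. \tag{A.10}
$$

**(5) Summation over the layers.** By Cauchy–Schwarz and (A.8),
$$
\sum_{t=1}^n\sqrt{e_t(r)/\kappa_t}\le\sqrt{T_n}\,(2/h)^{1/4}.
$$
Divide (A.10) by $\kappa_t$ and sum over $t$. Splitting the integral at $h=L^{-2}$, we find
$$
\frac{P\,T_n}{384}\le9\sqrt{T_n}\int_0^1\theta(h)^{1/4}\,\frac{dh}h=9\sqrt{T_n}\,(8+2\log L).
$$
For $\delta\le1/2$ we have $8+2\log(800/\delta)\le33\log(1/\delta)$. The theorem follows with $c_1=1.2\cdot10^5$. ∎

## B Convergence Speed

Both lower bounds use an elementary estimate. If $X,X'$ are i.i.d. with variance at most $\tau^2$, then for $a>0$,
$$
\mathbb P(|X-X'|\le a)\ge\frac{9/16}{1+4\tau/a}. \tag{B.1}
$$
Indeed, by Chebyshev's inequality some interval of length $4\tau$ has mass at least $3/4$. Partition it into at most $1+4\tau/a$ intervals of length at most $a$. By Cauchy–Schwarz, the sum of their squared masses is at least the right side of (B.1).

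**Proof of Proposition 1(b).** The gains lie in $[2^{-1/2},2^{1/2}]$, so the overlap conditions persist. Put
$$
p_n=4^{-n}\prod_{t\le n}e^{\xi_{t,1}},\qquad Z_n=\prod_{t\le n}e^{\xi_{t,2}},\qquad Z_n'=\prod_{t\le n}e^{\xi_{t,3}} .
$$
By induction,
$$
C_n=\begin{pmatrix}p_n&u_nZ_n&u_n'Z_n'\\0&Z_n&0\\0&0&Z_n'\end{pmatrix},\qquad u_n=4\sum_{t=1}^n\frac{p_t}{Z_t},\qquad u_n'=4\sum_{t=1}^n\frac{p_t}{Z_t'} .
$$
Both $p_t/Z_t$ and $p_t/Z_t'$ are at most $2^{-t}$. Hence $u_n,u_n'\le4$ and $\|C_n\|_F\le6\max(Z_n,Z_n')$. The lower right block shows that $\sigma_2(C_n)\ge\min(Z_n,Z_n')$. Thus
$$
d(C_n)\ge\tfrac16e^{-|S_n|},\qquad S_n=\log Z_n-\log Z_n' .
$$
The process $S_n$ is a centered, non-degenerate random walk with steps bounded by $\log2$. Almost surely it changes sign infinitely often, so $|S_n|\le\log2$ infinitely often. This proves the almost sure claim.

If $\delta\le1/36$ and $|S_n|\le\frac12\log(1/\delta)$, then $d(C_n)\ge\sqrt\delta/6\ge\delta$. Apply (B.1) to $\log Z_n$ and $\log Z_n'$, with $\tau=\sqrt n$. ∎

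**Proof of Theorem 3.** In each layer choose disjoint sets $I_t,I_t'$ of $\lfloor k_t/2\rfloor$ neurons, and let
$$
A_t=\mathbf 1_{I_t}\mathbf 1_{I_{t+1}}^T+\mathbf 1_{I_t'}\mathbf 1_{I_{t+1}'}^T .
$$
Up to a common factor, the two nonzero singular values of $C_n$ are the i.i.d. variables
$$
Z=\prod_{t=1}^n\sum_{i\in I_t}e^{\xi_{t,i}},\qquad Z'=\prod_{t=1}^n\sum_{i\in I_t'}e^{\xi_{t,i}} .
$$
Fix $t$. Let $m=|I_t|\ge k_t/3$, and let $\bar\xi$ be the average of the $\xi_{t,i}$ over $I_t$. By the AM–GM inequality, the $i$-th partial derivative of $\log\sum_{j\in I_t}e^{\xi_{t,j}}$ lies between $0$ and $e^{\xi_{t,i}-\bar\xi}/m$. The Gaussian Poincaré inequality $\operatorname{Var}\phi\le s_t^2\,\mathbb E|\nabla\phi|^2$ gives
$$
\operatorname{Var}\Big(\log\sum_{i\in I_t}e^{\xi_{t,i}}\Big)\le\frac{s_t^2e^{2s_t^2}}m\le\frac{3e^2s_t^2}{k_t}.
$$
So $\operatorname{Var}(\log Z)\le3\sqrt3\,e^2\,T_n$. If $|\log Z-\log Z'|\le\frac12\log(1/\delta)$, then $d(C_n)\ge\sqrt{\delta/2}\ge\delta$. The lower bound follows from (B.1).

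If $\sum_ts_t^2/k_t<\infty$, this bound stays away from zero. If the sum diverges, Theorem 1 gives collapse for every chain. ∎

**Proof of Corollary 1.** The law of a log-gain is a mixture in which a regular law has weight $\alpha>0$. Sample each gain by first choosing its component. Call a layer good if all its gains use the regular component. The layers are good independently, each with probability at least $\alpha^K$. By Chebyshev's inequality, fewer than $\alpha^Kn/2$ of the first $n$ layers are good with probability at most $4/(\alpha^Kn)$.

Condition on the choices of components and on the gains of all layers that are not good. Absorb those gains into the deterministic matrices, and apply Theorem 1 to the good layers. This proves the first claim.

Let $E_n=\{d(C_n)\ge\exp(-n^\beta)\}$. Then $\sum_n\mathbb P(E_n)/n\le c'\sum_nn^{\beta-3/2}<\infty$. So $\sum_n\mathbf 1_{E_n}/n<\infty$ almost surely, and Kronecker's lemma gives density zero. ∎

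**Proof of Corollary 2.** Fix a nonzero $C=C_n$ with $d(C)<\delta$, and scale it so that $\|C\|_F=1$. Let $u$ be a top left singular vector. The component of $Cv_j$ along $u$ is centered Gaussian with standard deviation $\sigma_1\ge\sqrt3/2$. The orthogonal component is independent of it and has expected length at most $\delta$.

Hence the tangent of the angle between the lines through $Cv_j$ and $u$ exceeds $\sqrt\delta$ with probability at most
$$
\sqrt{2/\pi}\;\frac{\delta}{\sigma_1\sqrt\delta}\le\sqrt\delta .
$$
Outside these two events, the lines through $Cv_1$ and $Cv_2$ meet at an angle of at most $2\sqrt\delta$. Then $|s_{\cos}|\ge1-2\delta$. Theorem 1 bounds the probability that $d(C_n)\ge\delta$. ∎

## C Proof of Theorem 2

A *segment* is a product $A_aD_{a+1}\cdots D_bA_b$ with $0\le a\le b$. No segment vanishes identically, so every segment is nonzero almost surely. Let $W_j$ be the window at $t_j$, and write $\varrho(X)=\sigma_2(X)/\sigma_1(X)$. All constants below depend only on $K,N,\epsilon$ and the law of the gains.

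**(1) Cancellation in a window is unlikely.** A gain $z$ has a bounded density. So there is a constant $B$ such that
$$
\mathbb E|\alpha z+\beta|^{-1/2}\le B|\alpha|^{-1/2}\qquad(\alpha,\beta\in\mathbb R,\ \alpha\ne0). \tag{C.1}
$$
Let $W$ be a connected window and let $u,v$ be unit vectors. The polynomial $u^TWv$ is affine in each gain and homogeneous of degree $N+1$. Distinct paths through the window give distinct monomials.

Both $u$ and $v$ have a coordinate of modulus at least $K^{-1/2}$, and at most $K^{N-1}$ paths join these coordinates. Hence some monomial $z_0\cdots z_N$ has a coefficient of modulus at least $\epsilon K^{-N}$. This coefficient equals $\partial_{z_0}\cdots\partial_{z_N}(u^TWv)$. Applying (C.1) successively to $z_0,\dots,z_N$ gives
$$
\mathbb E|u^TWv|^{-1/2}\le B^{N+1}(\epsilon K^{-N})^{-1/2}.
$$
The norm $\|W\|$ is bounded. So there is a constant $\Lambda_0\ge1$, independent of $u$ and $v$, such that
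$$
R=\frac{\|W\|}{|u^TWv|}\ge1\qquad\text{satisfies}\qquad\mathbb ER^{1/2}\le\Lambda_0 . \tag{C.2}
$$

**(2) Gluing.** Consider a segment $XWY$, where $W$ is one of the $W_j$ and $X,Y$ are segments. The three factors are independent. Let $u$ be a top right singular vector of $X$, and let $v$ be a top left singular vector of $Y$. Then
$$
\|XWY\|\ge\|X\|\,\|Y\|\,|u^TWv|. \tag{C.3}
$$
The quantity $\sigma_1\sigma_2$ is the norm of the second exterior power, so it is submultiplicative. With (C.3), this gives $\varrho(XWY)\le\varrho(X)\varrho(Y)R^2$. Conditioning on $X$ and $Y$ and using (C.2), we obtain
$$
\mathbb E\varrho(XWY)^{1/4}\le\Lambda_0\;\mathbb E\varrho(X)^{1/4}\;\mathbb E\varrho(Y)^{1/4}.
$$
Let $f(m)$ be the supremum of $\mathbb E\varrho(X)^{1/4}$ over all segments that contain at least $m$ of the windows $W_j$. Then $f\le1$, $f$ is non-increasing, and $f(2m+1)\le\Lambda_0f(m)^2$.

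Such a segment has effective depth at least $m/(KJ)$, where $J$ is the common value of the $J_{t,i}$. Also $\varrho\le\sqrt2\,d$. By Theorem 1, there is a constant $m_*$ with $\Lambda_0f(m_*)\le1/2$. Iteration gives
$$
\Lambda_0f\big(2^l(m_*+1)-1\big)\le2^{-2^l}\qquad(l\ge0).
$$
By monotonicity, $f(m)\le\Lambda_1e^{-\lambda m}$ for some constants $\Lambda_1,\lambda>0$.

**(3) The limiting direction.** Let $X_j=C_{t_j-1}$, which contains $j-1$ windows. Let $u_j$ be a top left singular vector of $X_j$, and put $\Pi_j=I-u_ju_j^T$. For $n\ge t_j+N$ we can write $C_n=X_jW_jY$. Since $\|\Pi_jX_j\|=\sigma_2(X_j)$, (C.3) gives $\|\Pi_jC_n\|/\|C_n\|\le\varrho(X_j)R$. Therefore
$$
\mathbb E\Big(\frac{\|\Pi_jC_n\|}{\|C_n\|}\Big)^{1/4}\le\Lambda_0f(j-1). \tag{C.4}
$$
Moreover,
$$
\|\Pi_j-\Pi_{j+1}\|=\|\Pi_ju_{j+1}\|\le\|\Pi_jX_{j+1}\|/\|X_{j+1}\| .
$$
By (C.4) with $n=t_{j+1}-1$, the numbers $\mathbb E\|\Pi_j-\Pi_{j+1}\|^{1/4}$ decay exponentially. So $\Pi_j$ converges almost surely to a projection $\Pi=I-\bar c\,\bar c^T$, where $\bar c$ is a random unit vector. Subadditivity of the fourth root gives $\mathbb E\|\Pi-\Pi_j\|^{1/4}\le\Lambda_2e^{-\lambda j}$.

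Finally,
$$
\Big\|\frac{C_n}{\|C_n\|}-\bar c\,\gamma_n^T\Big\|=\frac{\|\Pi C_n\|}{\|C_n\|}\le\|\Pi-\Pi_j\|+\frac{\|\Pi_jC_n\|}{\|C_n\|}.
$$
If $m_n\ge1$, take $j=m_n$ and apply (C.4). If $m_n=0$, the left side is at most $1$. ∎
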